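# A short proof and a correction of the mean squared error expansion for an estimator of the mean of the squared functions

Claude

*Autonomous unpublished manuscript*

## Abstract

Park (2009) stated a second-order expansion for the mean squared error of a difference-based estimator of the mean of the squared functions. Its setting is an equally spaced design, a mean function with bounded second derivative, independent and identically distributed errors with finite fourth moment, and a bandwidth $m\to\infty$ with $m/n\to0$. We give a short, self-contained derivation of the expansion in this setting, with an explicit order for the remainder. For errors with zero third moment we obtain Park's formula. For skewed errors the printed formula is false in general: its skewness term of order $1/n$ must be replaced by a boundary term of order $m/n^2$. The proof uses one orthogonal decomposition and three polynomial integrals.

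*Keywords:* Boundary effect, difference-based estimator, mean of the squared functions, nonparametric regression, orthogonal decomposition, skewness.

## 1. Introduction

Suppose that we observe

$$Y_i=f_i+W_i,\qquad f_i=f(i/n),\qquad i=1,\dots,n, \tag{1.1}$$

where $f$ is an unknown function on $[0,1]$. The errors are independent copies of a variable $W$ with mean zero, variance $\sigma^2>0$ and finite fourth moment. Neither $f$ nor the law of $W$ depends on $n$. We write $\mu_3=E(W^3)=\sigma^3\gamma_3$ and $v=\operatorname{var}(W^2)$.

Rice (1984) estimated $\sigma^2$ from squared differences of neighbouring observations. Tong and Wang (2005) reduced the bias by regressing such estimators on the squared lag, for lags up to a bandwidth $m$. Park (2009) subtracted their estimator from $n^{-1}\sum Y_i^2$ to estimate the numerator of the signal to noise ratio. His main result, Theorem 3.1, expands the mean squared error (MSE) of this estimator. His proof splits the MSE formula for a quadratic form (Dette, Munk and Wagner, 1998) into eleven quantities and relies on second-order trace expansions from Tong and Wang's technical report. The leading parts of these quantities then cancel.

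We make the cancellation exactly, before approximating anything. The coefficients of the $W_i^2$ sum to zero and are constant outside two boundary strips. After this observation a first-order approximation of the weights is enough, and no trace expansion or earlier lemma is needed.

**The theorem cannot be proved exactly as printed, because it is false for some skewed errors.** In the first example of Section 4 it gives a negative MSE. We prove the correct expansion under the same hypotheses and with no symmetry assumption. It coincides with Park's when $\gamma_3=0$, and we determine exactly when his formula is valid for all admissible bandwidths. We know of no earlier correction.

The ingredients have precedents. The orthogonal decomposition is that of Hoeffding (1948). Müller, Schick and Wefelmeyer (2003) treated difference-based estimators as weighted U-statistics, and Wang and Yu (2017) interpreted them as kernel estimators. Closest to our argument, Tong, Ma and Wang (2013, Appendix B) proved asymptotic normality of the Tong–Wang estimator by writing its matrix as a Toeplitz matrix minus a diagonal matrix of tail sums. The limiting forms of the weights and their tail sums go back to Tong and Wang (2005). Our contribution is to use the *centred* tail sums to obtain the second-order expansion directly, including its skewness term.

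Section 2 gives the estimator and its exact bias and variance, and Section 3 the expansion. Sections 4 and 5 contain examples and comments. The proofs are in the Appendix.

## 2. The mean of the squared functions and its estimator

The quantity to be estimated is $Q=n^{-1}\sum_{i=1}^n f_i^2$. Throughout, $2\le m\le n/2$.

### 2.1. The least squares estimator of the error variance

For $1\le k\le m$ let

$$s_k=\frac1{2(n-k)}\sum_{i=k+1}^n(Y_i-Y_{i-k})^2,\qquad w_k=\frac{n-k}{N},\qquad N=\sum_{k=1}^m(n-k).$$

The Tong–Wang estimator $\hat\sigma^2$ is the intercept in the regression of $s_k$ on $k^2/n^2$ with weights $w_k$. Rescaling the regressor does not change the intercept. Hence, with $M_j=\sum_k w_k(k/m)^j$,

$$\hat\sigma^2=\sum_{k=1}^m p_ks_k,\qquad p_k=w_k\,\frac{M_4-M_2(k/m)^2}{M_4-M_2^2}. \tag{2.1}$$

It is immediate from (2.1) that

$$\sum_{k=1}^m p_k=1,\qquad \sum_{k=1}^m k^2p_k=0. \tag{2.2}$$

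### 2.2. The estimator and its exact moments

Park's estimator is the intercept in the same regression with response $n^{-1}\sum Y_i^2-s_k$. By (2.2) it equals

$$\hat Q=\frac1n\sum_{i=1}^nY_i^2-\hat\sigma^2 .$$

Put $\lambda_k=np_k/(n-k)$ for $1\le k\le m$ and $\lambda_k=0$ for $k>m$. Define

$$t_i=\sum_{k\ge i}\lambda_k,\qquad \bar t=\frac1n\sum_{i=1}^nt_i,\qquad r_i=\frac{t_i+t_{n+1-i}}2-\bar t, \tag{2.3}$$

$$e_i=\frac12\sum_{j\ne i}\lambda_{|i-j|}(f_i-f_j),\qquad \Delta_k=\frac1{2(n-k)}\sum_{i=k+1}^n(f_i-f_{i-k})^2 .$$

**Theorem 2.1** In model (1.1), for every $f$ and $2\le m\le n/2$,

$$E(\hat Q)-Q=-\sum_{k=1}^mp_k\Delta_k, \tag{2.4}$$

$$n^2\operatorname{var}(\hat Q)=4\sigma^2\sum_{i=1}^n(f_i-e_i)^2+4\mu_3\sum_{i=1}^nr_i(f_i-e_i)+v\sum_{i=1}^nr_i^2+\sigma^4\sum_{k=1}^m(n-k)\lambda_k^2. \tag{2.5}$$

If $f$ is linear, then $\Delta_k$ is proportional to $k^2$, and (2.2) recovers Park's observation that $\hat Q$ is unbiased.

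## 3. Asymptotic results

Let

$$a_1=\int_0^1f(x)\,dx,\qquad a_2=\int_0^1f(x)^2dx,\qquad \kappa=f(0)+f(1)-2a_1,\qquad \delta=\frac1m+\frac mn .$$

**Theorem 3.1** In model (1.1), let $f$ have a bounded second derivative, and let $m\to\infty$ and $m/n\to0$. Then the bias of $\hat Q$ is $O(m^3/n^3)$, and

$$MSE(\hat Q)=\frac{4a_2}{n}\sigma^2+\frac{9}{4nm}\sigma^4+\frac{9m}{112n^2}\,v+\frac{3m}{8n^2}\,\kappa\mu_3+O\!\left(\frac{\delta^2}{n}\right)+O\!\left(\frac{m^6}{n^6}\right). \tag{3.1}$$

The variance has the same expansion without the last term. In particular, $\hat Q$ is consistent.

Since $\delta\to0$, the remainder $\delta^2/n=\delta\{1/(nm)+m/n^2\}$ is $o(1/(nm))+o(m/n^2)$. For comparison, the formula printed by Park is

$$MSE(\hat Q)=\frac{4a_1}{n}\mu_3+\frac{4a_2}{n}\sigma^2+\frac{9}{4nm}\sigma^4+\frac{9m}{112n^2}\,v+o\!\left(\frac1{nm}\right)+o\!\left(\frac m{n^2}\right)+O\!\left(\frac{m^6}{n^6}\right). \tag{3.2}$$

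**Corollary 3.1** In model (1.1), let $f$ have a bounded second derivative. Call a bandwidth sequence admissible if $m\to\infty$ and $m/n\to0$.

1. Formula (3.2) holds for every admissible sequence if and only if $\gamma_3=0$ or $a_1=f(0)+f(1)=0$.
2. Suppose that $v_*=v+\frac{14}3\kappa\mu_3>0$. Then $m\sim m_{opt}=(28n\sigma^4/v_*)^{1/2}$ minimizes the MSE up to $o(n^{-3/2})$ among admissible sequences.

When $\gamma_3=0$ and $v>0$, this is Park's bandwidth $(28n\sigma^4/v)^{1/2}$.

## 4. Numerical examples

Let $W+1$ be standard exponential, so that $\sigma^2=1$, $\mu_3=2$ and $v=8$. Take $m=\lfloor n^{1/2}\rfloor$.

First let $f\equiv-1$, so that $a_1=-1$ and $a_2=1$. The right side of (3.2) is $-4/n+o(1/n)$, which is impossible for an MSE. This counterexample does not depend on any of our results. The correct value, from (3.1), is $4/n+o(1/n)$.

Next let $f(x)=\cos2\pi x$, so that $a_1=0$ and $\kappa=2$. The coefficient of $m/n^2$ is $15/7$, whereas (3.2) gives $9/14$. The optimal bandwidth is $(1.05n)^{1/2}$ instead of $(3.5n)^{1/2}$. Thus deleting the first term of (3.2) would not be enough to repair it.

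Park's simulations use normal errors, for which the two formulas agree, so they could not reveal the discrepancy.

## 5. Discussion

The incorrect term arises in part (b) of Park's variance calculation. His quantities $A_4$ and $A_5$ both equal $a_1/n+o(1/n)$, but only the first is retained in the final formula. In our notation $A_4-A_5=n^{-2}\sum r_if_i$, which is $O(m/n^2)$ because the $r_i$ are centred.

Park identifies $Q$ with $a_2$. The two differ by $O(1/n)$, and $n^{-2}\le\delta^2/n$, so (3.1) holds for either target. The proof also applies to the other usual equally spaced grids, $(i-1)/(n-1)$ and $(i-\frac12)/n$. The second derivative is used only for the bias, and the variance expansion holds for every Lipschitz $f$. We make no claim about the optimal bandwidth when $v_*\le0$.

## APPENDIX

### *Proofs*

*Quadratic form (Theorem 2.1).* By the definition of $\lambda_k$,

$$n\hat Q=\sum_iY_i^2-\frac12\sum_{i<j}\lambda_{j-i}(Y_j-Y_i)^2 .$$

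The coefficient of $Y_i^2$ is

$$1-\frac12\sum_{j\ne i}\lambda_{|i-j|}=1-t_1+\frac{t_i+t_{n+1-i}}2 .$$

These coefficients sum to $n-\sum_k(n-k)\lambda_k$, which is zero by (2.2). Hence $1-t_1=-\bar t$, the coefficient is $r_i$, and $\sum r_i=0$. Substituting $Y_i=f_i+W_i$ therefore gives

$$n(\hat Q-Q)=-n\sum_kp_k\Delta_k+\sum_i\left\{2(f_i-e_i)W_i+r_i(W_i^2-\sigma^2)\right\}+\sum_{i<j}\lambda_{j-i}W_iW_j .$$

By independence, the $n$ expressions in braces and the products $W_iW_j$, $i<j$, have mean zero and are pairwise uncorrelated. Taking expectations gives (2.4), and adding variances gives (2.5). $\square$

*The weights.* From now on $m\to\infty$ and $m/n\to0$, and all bounds are uniform in $i$ and $k$. Since $w_k=\{1+O(\delta)\}/m$, Riemann sums give $M_2=\frac13+O(\delta)$ and $M_4=\frac15+O(\delta)$. Insert these in (2.1), and then sum over $k\ge i$. For $1\le i,k\le m$ we get

$$m\lambda_k=K(k/m)+O(\delta),\qquad t_i=T(i/m)+O(\delta), \tag{A.1}$$

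where

$$K(u)=\frac{9-15u^2}4,\qquad T(u)=\int_u^1K=1-\frac94u+\frac54u^3 .$$

In particular $\sum|p_k|\le\sum|\lambda_k|=O(1)$. Since $t_i=0$ for $i>m$, we also have $\bar t=O(m/n)$ and $\sum|r_i|=O(m)$. The constants in (3.1) come from

$$\int_0^1K^2=\frac94,\qquad \int_0^1T^2=\frac9{56},\qquad \int_0^1T=\frac3{16}. \tag{A.2}$$

*Asymptotic bias.* Let $h=k/n$ and $J=(2n)^{-1}\sum_{i=1}^nf'(i/n)^2$. Taylor's formula gives

$$(f_i-f_{i-k})^2=h^2f'(i/n)^2+O(h^3).$$

Omitting $k$ of the $n$ terms from an average of bounded numbers changes it by $O(h)$, so $\Delta_k=Jh^2+O(h^3)$. By (2.2), the terms $Jh^2$ contribute nothing to (2.4). The bias is therefore $O(m^3/n^3)\sum|p_k|=O(m^3/n^3)$.

*Asymptotic variance.* We evaluate the four sums in (2.5), using $m\delta=1+m^2/n$. As $f$ is Lipschitz, $e_i=O(m/n)$.

(a) Pairing $(i,j)$ with $(j,i)$ gives

$$\sum_if_ie_i=\frac12\sum_{i<j}\lambda_{j-i}(f_j-f_i)^2=O(m^2/n).$$

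Also $\sum e_i^2=O(m^2/n)$ and $\sum f_i^2=na_2+O(1)$. Hence

$$\sum_i(f_i-e_i)^2=na_2+O(m\delta).$$

(b) We have $\sum r_ie_i=O(m)\,O(m/n)=O(m\delta)$. Let $\bar f=n^{-1}\sum f_i=a_1+O(1/n)$. For $i\le m$ we have $f_i+f_{n+1-i}-2\bar f=\kappa+O(\delta)$. By (2.3), (A.1) and (A.2),

$$\sum_ir_if_i=\frac12\sum_{i=1}^mt_i\,(f_i+f_{n+1-i}-2\bar f)=\frac{3m}{32}\,\kappa+O(m\delta).$$

(c) Since $m\le n/2$, the numbers $t_i$ and $t_{n+1-i}$ are never both nonzero. Hence

$$\sum_ir_i^2=\frac12\sum_{i=1}^mt_i^2-n\bar t^{\,2}=\frac{9m}{112}+O(m\delta).$$

(d) Since $n-k=n\{1+O(\delta)\}$, (A.1) and (A.2) give

$$\sum_k(n-k)\lambda_k^2=\frac{9n}{4m}+O(n\delta/m).$$

*Asymptotic mean squared error (Theorem 3.1).* Substitute (a)–(d) into (2.5) and divide by $n^2$. This gives the four explicit terms of (3.1), with error $O\{\delta(m+n/m)/n^2\}=O(\delta^2/n)$. Adding the squared bias gives (3.1). $\square$

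*Validity of (3.2) and the bandwidth (Corollary 3.1).* The explicit terms of (3.2) exceed those of (3.1) by

$$\frac{4a_1\mu_3}{n}-\frac{3m\kappa\mu_3}{8n^2}.$$

If $a_1\mu_3=\kappa\mu_3=0$, then (3.1) implies (3.2). Conversely, for $m=\lfloor n^{1/2}\rfloor$ all remainders in both formulas are $o(n^{-3/2})$. So (3.2) forces first $a_1\mu_3=0$ and then $\kappa\mu_3=0$. This proves part 1.

For part 2, let

$$G(m)=\frac{9\sigma^4}{4nm}+\frac{9v_*m}{112n^2}.$$

Since $v_*>0$, $G(m)$ has exact order $\delta/n$. Every admissible sequence therefore satisfies

$$MSE(\hat Q)\ge\operatorname{var}(\hat Q)=\frac{4a_2\sigma^2}n+\{1+o(1)\}\,G(m).$$

The function $G$ is minimized at $m_{opt}$, where it has order $n^{-3/2}$. For $m\sim m_{opt}$ we have $G(m)\sim G(m_{opt})$, and the squared bias is $O(n^{-3})$. The lower bound is thus attained up to $o(n^{-3/2})$. $\square$
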